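# The Price of Strict Timing-Anomaly Freedom on Heterogeneous Systems with Independent Execution Times

Claude

*Autonomous unpublished manuscript*

**Abstract**—A scheduler is strictly free of timing anomalies if shortening some tasks never delays any task. One simulation then gives its exact Worst-Case Response Time (WCRT). Such schedulers hold back ready tasks, and the cost in average response time has mainly been assessed by experiment.

This paper determines the leading term of that cost for a non-preemptive DAG whose execution times are independent, with known distributions. Let $n$ be the number of tasks, $W$ the expected work and $L$ the expected critical-path length. Let the platform have $M$ units, of which $m$ belong to its scarcest type. We construct a strictly anomaly-free scheduler with average response time at most $(1+\varepsilon)W/m+O(\varepsilon^{-3}\log^5 n\log\log n)\,L$. The coefficient $1/m$ is optimal on every platform, and the factor on $L$ must in general be $\Omega(\sqrt{\log n/\log\log n})$. Hence, when $W/(mL)$ outgrows $\log^5 n\log\log n$, the worst-case price of strict anomaly freedom is asymptotically exactly $M/m$. On identical processors it is asymptotically free.

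## I. INTRODUCTION

On $m$ identical processors, greedy scheduling of a DAG has average response time at most

$$W/m+L,$$

where $W$ is the expected work and $L$ the expected length of the critical path [2]. Given enough parallelism, its speed-up is thus nearly perfect. However, it suffers from *timing anomalies* (TAs): an early finish can delay other tasks. A simulation with worst-case execution times (WCETs) therefore does not bound its response time.

Zhu et al. [1] introduced *strict* TA freedom, which requires the progress of every task to be monotone in the execution times. Their Deterministic Dynamic Execution (DDE) achieves it on heterogeneous platforms by fixing each task's processor type and the order of all starts. On random task graphs, they measured a 4.2% increase in average response time. This leaves a basic question open. Can strict TA freedom always be obtained at a small cost?

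There are two obstacles. First, a fixed start order can destroy all parallelism, even with independent execution times (Sec. II-C). Other constraints are needed. Second, execution times can vary on many time scales. If the scales are treated one inside another, their losses multiply.

We answer the question for non-preemptive DAGs with independent execution times and enough parallelism. The main device is a virtual clock that combines separate decompositions of the DAG, one per scale, so that their losses add. The contributions are as follows, where $m$ is the number of units of the scarcest type and $M$ is the total number of units.

- A strictly TA-free scheduler with average response time at most $(1+\varepsilon)W/m+O(\varepsilon^{-3}\log^5 n\log\log n)L$, for every DAG and all independent distributions. It also has a WCRT guarantee (Theorem 1).
- A matching lower bound on the work term for every platform. For sufficiently parallel DAGs, the worst-case price of strict TA freedom is asymptotically $M/m$ (Theorem 2 and Corollary 1).
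- A proof that every strictly TA-free online scheduler needs a power of $\log n$ in the second term on some DAGs. This holds even for identical processors and identically distributed execution times (Theorem 3).

## II. PRELIMINARY & MOTIVATION

### A. Heterogeneous System and Task Model

The platform has $m_k\ge1$ identical units of each type $k$. Put $M=\sum_k m_k$ and $m=\min_k m_k$.

The application is a DAG on a set $V$ of $n\ge4$ tasks. We write $u\prec v$ if $u$ is a proper ancestor of $v$. A task is *ready* once its ancestors have finished, and it runs without preemption on one unit of its type. Each task has one type. Tasks with several eligible types are covered by Corollary 1.

A *scenario* $p$ gives each task an execution time $p_v\in[\mathrm{BCET}_v,\mathrm{WCET}_v]\subset(0,\infty)$. In all probabilistic statements the $p_v$ are independent, with arbitrary distributions on these intervals. Define

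$$W=\sum_v\mathbb E\,p_v,\qquad L=\mathbb E\max_{v_1\prec\dots\prec v_h}\ \sum_i p_{v_i}.$$

Let $W^+$ and $L^+$ be the work and critical-path length in the all-WCET scenario. Logarithms written $\log$ have base 2.

### B. Definition of Strict Timing-Anomaly Freedom

A scheduler maps each scenario $p$ to a feasible schedule with start times $S_v(p)\ge0$. The response time is $RT=\max_v(S_v+p_v)$.

**Definition 1.** (Online) A scheduler is *online* if the following holds for every time $t$. If $p'$ agrees with $p$ on all tasks with $S_u(p)<t$, then $S_v(p')=S_v(p)$ for all tasks with $S_v(p)\le t$.

An online scheduler may know the DAG and the distributions, read a clock, and idle deliberately.

**Definition 2.** (Strictly TA-free) A scheduler is *strictly TA-free* if $p\le p'$ coordinatewise implies $S_v(p)\le S_v(p')$ for every task $v$.

This is the progress monotonicity of [1], stated for runs from the initial state. It implies that the all-WCET run attains the WCRT.

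### C. Motivation

Take $N$ disjoint chains of $d=N^2$ tasks on identical processors. Each task is *long*, with time 1, with probability $1/d$. Otherwise it takes time $1/n$. Then $W\le N+1$ and $L=O(\log N)$.

Fix any start order, as DDE does. Suppose tasks $x$ and $y$ of different chains overlap in time, and $x$ comes first in the order. Then $x$ must be the last task of its chain that comes before $y$. So two chains contain at most $2d$ pairs that can ever overlap.

The expected number of overlapping pairs of long tasks is therefore at most $\binom N2\cdot 2d/d^2\le1$. Deleting one task from each such pair leaves long tasks that run one after another, so $\mathbb E\,RT\ge N-1$. With any order and any number of processors, DDE is essentially no faster than one processor.

## III. CONSTRAINTS & PROOF OF TIMING-ANOMALY FREEDOM

We replace the start order by a *plan*, which is a tree with four kinds of nodes.

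- A **thread** is a list of tasks. Its width is 1.
- A **pool** is a list of threads, with a prescribed width $w\ge1$.
- A **series** is a list of plans. Its width is the largest of their widths.
- A **parallel** node is a collection of plans. Its width is the sum of their widths.

A task may occur in several threads, but it is executed only once. Given the set $F$ of finished tasks, a node is *done* if all tasks occurring in it lie in $F$.

The root is *active* unless it is done. Among the children that are not done, an active series activates the first, an active pool activates the first $w$, and an active parallel node activates all. The *head* of an active thread is its first task outside $F$.

**Constraint 1.** (Plan Execution) A task starts at the first moment when it is both ready and the head of an active thread.

**Lemma 1.** (Monotonicity) For a plan of width at most $m$ that eventually starts every task, Constraint 1 defines a feasible, online, strictly TA-free scheduler.

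*Proof.* Let $F\subseteq F'$. By induction from the root, a node active under $F$ is active or done under $F'$. Hence a head under $F$ is a head under $F'$ or lies in $F'$.

In particular, every running task is a head. There are at most $m$ heads at any time, so a starting task finds a free unit of its type. Decisions depend only on finished tasks, so the scheduler is online.

Let $p\le p'$, and suppose some task has $S_v(p)>S_v(p')$. Choose one with the smallest $t=S_v(p')$. Every task finished by time $t$ under $p'$ started before $t$, so it is also finished by time $t$ under $p$. Under $p$, therefore, $v$ is finished or is a ready head at time $t$. This contradicts $S_v(p)>t$. ∎

## IV. CONSTRAINT STRATEGY DESIGN

Throughout this section, $1/n\le\varepsilon\le1/2$. For weights $a$, we write $a(X)$ for the total weight of a set $X$. The proofs of Lemmas 2, 4 and 5 are in the appendix.

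### A. Decomposition at One Scale

A long task delays whatever is queued behind it. We therefore cover the DAG by clusters that overlap little and are expected to contain few long tasks.

**Lemma 2.** (One Scale) Let $s>0$ and $0<\eta\le1$. Let $a$ be positive weights on $V$ with $a(V)\le\Gamma\min_v a(v)$. There are *stages* $b:V\to\{0,1,2,\dots\}$ and a family $\mathcal C$ of *clusters* covering $V$ such that:

1. If $u\prec v$, then $b(u)\le b(v)$. If also $b(u)=b(v)$, every cluster containing $v$ contains $u$.
2. Every cluster $C$ has $\sum_{v\in C}\Pr[p_v>s/2]\le2$.
3. $\sum_{C\in\mathcal C}a(C)\le(1+\eta)\,a(V)$.
4. $\max_v b(v)<(1+4L/s)(1+2\eta^{-1}\ln\Gamma)$.

### B. Combining the Scales

Fix a top scale $s_1>0$, to be chosen in Sec. V. Set

$$K=\lceil\log n\rceil,\qquad s_i=2^{1-i}s_1,\qquad \alpha=(1+\varepsilon)e^{\varepsilon}\le3.$$

Start with the weights $a_0(v)=\mathbb E\,p_v+\varepsilon W/n$. For $i=1,\dots,K$, apply Lemma 2 to the whole DAG with $s=s_i$, $\eta=\varepsilon/K$ and weights $a_{i-1}$. Call the result $(b_i,\mathcal C_i)$, and put

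$$a_i(v)=a_{i-1}(v)\cdot|\{C\in\mathcal C_i:v\in C\}|.$$

By induction, $a_i(V)\le(1+\varepsilon/K)^i(1+\varepsilon)W\le\alpha W$. All weights are at least $W/n^2$, so $\Gamma=3n^2$ is valid in every application.

A *copy* of $v$ is a tuple $(v,C_1,\dots,C_K)$ with $v\in C_i\in\mathcal C_i$ for every $i$. Give it weight $a_0(v)$, and from now on let $a$ denote this weight on copies. Every task has a copy. The copies have total weight $a_K(V)\le\alpha W$, so there are at most $3n^2$ of them.

The *virtual time* of a task, and of each of its copies, is

$$t(v)=\sum_{i=1}^K s_i\,b_i(v).$$

It is used only offline. By Lemma 2(4), all virtual times are below

$$\Delta=K(s_1+4L)\bigl(1+2K\varepsilon^{-1}\ln(3n^2)\bigr)=O(\varepsilon^{-1}\log^3n)(L+s_1).\tag{1}$$

A *level-$i$ window* is an interval $[js_i,(j+1)s_i)$ with $j$ an integer. A *level-$i$ piece* is a nonempty set consisting of all copies that lie in one level-$i$ window and have given clusters $C_1,\dots,C_i$. The level-$(i+1)$ pieces refine the level-$i$ pieces.

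The *tasks of* a set of copies are the distinct tasks represented in it. Its *thread* lists them in topological order.

**Lemma 3.** (Pieces) Let $P$ be a level-$i$ piece in the window $J$.

1. The expected number of tasks of $P$ with $p_v>s_{i+1}$ is at most 2.
2. Every ancestor of a task of $P$ is a task of $P$ or has virtual time before $J$.

*Proof.* The tasks of $P$ lie in one cluster of $\mathcal C_i$, which gives (1).

For (2), let $u\prec v$, where $v$ is a task of $P$. All terms of

$$t(v)-t(u)=\sum_l s_l\,\bigl(b_l(v)-b_l(u)\bigr)$$

are nonnegative. If $t(u)$ is not before $J$, then it lies in $J$ and the sum is less than $s_i$. This forces $b_l(u)=b_l(v)$ for all $l\le i$. By Lemma 2(1), $u$ belongs to the clusters $C_1,\dots,C_i$ that define $P$. So $u$ has a copy in $P$. ∎

### C. Building the Plan

Set

$$A=\lceil(1+\ln K)/\varepsilon\rceil,\qquad\theta=24AK/\varepsilon.$$

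A level-$i$ piece is *light* if its weight is at most $\theta s_i$, and *heavy* otherwise. Light pieces become threads in a pool. Heavy pieces receive processors in proportion to their weight. They are first merged into groups, so that rounding wastes little.

**Algorithm 1:** $\mathrm{Build}(X,i,w)$

*Input:* a width $w\ge1$ and a set $X$ of copies. If $i=0$, then $X$ contains all copies. Otherwise it is a union of level-$i$ pieces from one window.

If $i=K$, return the thread of $X$. Otherwise return the series obtained by performing the following steps for each level-$(i+1)$ window $J$ that meets $X$, in increasing order. Empty nodes are omitted.

1. Append a pool $Q_J$ of width $w$. Its threads are those of the light level-$(i+1)$ pieces of $X$ in $J$.
2. Let $z_J$ be the total weight of the heavy level-$(i+1)$ pieces of $X$ in $J$. The *share* of a union $G$ of these pieces is $\sigma(G)=w\,a(G)/z_J$.
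3. Make each heavy piece of share at least $A$ a *group*. Pack the other heavy pieces greedily into groups with shares in $[A,2A)$. Add the remainder, whose share is less than $A$, to any group. If there is no group, the remainder becomes the only group.
4. Append a parallel node with the child $\mathrm{Build}(G,i+1,\lfloor\sigma(G)\rfloor)$ for each group $G$.

A sole group has share $w$. If there are several groups, each has share at least $A$. So all widths are positive, and the returned plan has width at most $w$. The tasks occurring in it are exactly the tasks of $X$.

We identify a call with its set $X$ and with the plan it returns. The *main plan* is the level-0 call with width $w_0=m-\lfloor\varepsilon m\rfloor$.

**Lemma 4.** (Heads Are Ready) In the main plan, the head of every active thread is ready.

Hence these heads are always running. This remains true when other threads are placed in parallel with the main plan.

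For a call $X$ with width parameter $w$, let $\lambda(X)$ be the product of $\sigma(G)/\lfloor\sigma(G)\rfloor$ over the groups on the path from the level-0 call to $X$, including $X$. Define the *budgets* of the call and of its pools by

$$D(X)=\frac{a(X)}{\lambda(X)\,w},\qquad D(Q_J)=\frac{a(Q_J)}{\lambda(X)\,w}.$$

**Lemma 5.** (Budgets) Let $X$ be a level-$i$ call.

1. $\lambda(X)\le e^\varepsilon\le2$.
2. If $i<K$, all groups of $X$ in a window $J$ have the same budget $D_J$, and $D(X)=\sum_J\bigl(D(Q_J)+D_J\bigr)$. Omitted nodes have budget 0.
3. If $i\ge1$, then $X$ consists of at most $1+6A\,D(X)/(\theta s_i)$ level-$i$ pieces.

## V. RESPONSE TIME ANALYSIS

**Theorem 1.** There is an absolute constant $c$ with the following property. For every platform, every DAG with independent execution times, and every $0<\varepsilon\le1$, some strictly TA-free online scheduler satisfies

$$\mathbb E\,RT\le(1+\varepsilon)\frac Wm+c\,\varepsilon^{-3}\log^5n\,\log\log n\cdot L,\qquad \mathrm{WCRT}\le\frac{c\,W^+}{\varepsilon m}+L^+.$$

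Its plan is computable in polynomial time from the DAG, the WCETs, the means, $\mathbb E\max_vp_v$, and $O(\log n)$ tail probabilities per task.

We first bound the time spent in each call, under the assumptions of Sec. IV.

### A. Random Fluctuations

Consider a level-$i$ call $X$ with $i\ge1$, a pool $Q$ of level-$i$ pieces with width $w$, and a piece $P$ of that pool. Let $\mu_v$ be the number of threads of $Q$ that contain $v$. With sums taken over distinct tasks, define

$$\mathrm{stall}(X)=\sum_{v\text{ of }X}p_v\,\mathbf 1[s_{i+1}<p_v\le s_i],$$

$$\mathrm{load}(Q)=\sum_{v}\min\{1,\mu_v/w\}\,p_v\,\mathbf 1[p_v\le s_i],\qquad \mathrm{len}(P)=\sum_{v\text{ of }P}p_v\,\mathbf 1[p_v\le s_i].$$

Lemmas 3(1) and 5(3) give $\mathbb E\,\mathrm{stall}(X)\le2s_i+\varepsilon D(X)/(2K)$. Also, $\mathbb E\,\mathrm{load}(Q)\le a(Q)/w\le e^\varepsilon D(Q)$ and $\mathbb E\,\mathrm{len}(P)\le\theta s_i$.

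Each of these quantities $Y$ is a sum of independent terms in $[0,s_i]$. Thus $\mathbb E\,e^{\varepsilon Y/s_i}\le e^{(\varepsilon+\varepsilon^2)\mathbb EY/s_i}$, and Markov's inequality gives

$$\Pr\bigl[Y>(1+\varepsilon)\mathbb EY+s_ix/\varepsilon\bigr]\le e^{-x}.$$

Each copy lies in at most one call per level and at most one pool, so there are at most $6Kn^2$ such quantities. Let $\xi\ge0$ be the least number for which all of them satisfy $Y\le(1+\varepsilon)\mathbb EY+s_i\xi/\varepsilon$. Then $\Pr[\xi>x]\le6Kn^2e^{-x}$, so $\mathbb E\,\xi=O(\log n)$. In every scenario,

$$\mathrm{stall}(X)\le\frac\varepsilon K D(X)+(4+\xi/\varepsilon)\,s_i,\tag{2}$$

$$\mathrm{load}(Q)+\max_P\mathrm{len}(P)\le\alpha D(Q)+(2\theta+2\xi/\varepsilon)\,s_i.\tag{3}$$

### B. Time Spent in a Call

Fix a scenario, and run the main plan, possibly in parallel with other threads. Discard all moments at which some task with $p_v\le s_{K+1}$ is running. Their total length is at most $ns_{K+1}\le s_1$.

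Let $X$ be a level-$i$ call with $i\ge1$, or a pool of level-$i$ pieces. A remaining moment is *clean for $X$* if $X$ is active and no task of $X$ with $p_v>s_i$ is running. Let $T(X)$ be the total length of these moments.

**Lemma 6.** (Clean Time) Let $\beta=4+2\theta+3\xi/\varepsilon$. For a level-$i$ call $X$ with $1\le i\le K$, and $h=K-i+1$,

$$T(X)\le(\alpha+h\varepsilon/K)\,D(X)+h\beta s_i.$$

*Proof.* First consider a pool $Q$ of level-$i$ pieces with width $w$. At a clean moment, all its heads are running and have $p_v\le s_i$. There are two cases.

- **Case 1:** $w$ threads are active. A task $v$ is the head of at most $\min\{w,\mu_v\}$ of them. So the values $\min\{1,\mu_v/w\}$ of the distinct heads sum to at least 1. Integrating over time, these moments total at most $\mathrm{load}(Q)$.
- **Case 2:** fewer threads are active. Then every thread that is not done is active, including the thread $P$ that is done last. These moments total at most $\mathrm{len}(P)$.

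Hence $T(Q)$ is at most the right side of (3). We now use downward induction on $i$.

**Base Case:** For $i=K$, the call is a thread. At a clean moment its head is running and has $s_{K+1}<p_v\le s_K$. So $T(X)\le\mathrm{stall}(X)$, and (2) gives the claim.

**Inductive Step:** The clean moments at which a task of $X$ with $p_v>s_{i+1}$ runs total at most $\mathrm{stall}(X)$. Consider any other clean moment. If the active child of $X$ is a pool, the moment is clean for that pool. If it is a parallel node, the moment is clean for the group of that node that is done last. Therefore

$$T(X)\le\mathrm{stall}(X)+\sum_J\Bigl(T(Q_J)+\max_{G\text{ in }J}T(G)\Bigr).$$

There are at most two windows $J$. By (2), (3), Lemma 5(2) and the induction hypothesis,

$$T(X)\le\Bigl(\alpha+\frac{h\varepsilon}K\Bigr)D(X)+\Bigl(4+\frac\xi\varepsilon\Bigr)s_i+2\Bigl(2\theta+\frac{2\xi}\varepsilon+(h-1)\beta\Bigr)s_{i+1}.$$

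Since $2s_{i+1}=s_i$, this is the claim. ∎

### C. Proof of Theorem 1

It suffices to obtain the coefficient $1+O(\varepsilon)$ for $\varepsilon\le1/2$, and then rescale $\varepsilon$.

*The scheduler.* Let $r=\lfloor\varepsilon m\rfloor$. If $r\ge1$, schedule the all-WCET scenario greedily on $r$ identical processors, ignoring types. This *reference schedule* has length at most $W^+/r+L^+$ [2]. Turn the task sequence of each processor into a thread, and put these threads in parallel with the main plan.

If $\varepsilon<1/n$, use a single topologically sorted thread as the main plan. In all cases the total width is at most $m$, and some task is running until all are finished. So Lemma 1 applies.

*The WCRT.* Suppose $r\ge1$. By induction on reference start times, no task starts later than in the reference schedule. Indeed, by that time its ancestors and the tasks before it in its reference thread have finished. Since $r\ge\varepsilon m/2$, the bound follows. If $r=0$, then $RT\le W^+\le W^+/(\varepsilon m)$.

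*The average.* If $\varepsilon<1/n$, then $\mathbb E\,RT\le W\le nL\le L/\varepsilon$. Otherwise, let

$$R=\sum_vp_v\,\mathbf 1[p_v>s_1].$$

Remove the discarded moments and those at which a task with $p_v>s_1$ runs. As in Lemma 6, every other moment before $RT$ is clean for a pool of the level-0 call, or for the last group of one of its parallel nodes. This call has at most $\Delta/s_1+1$ windows, and its budget is at most $\alpha W/w_0$. Since $w_0\ge(1-\varepsilon)m$,

$$RT\le s_1+R+\frac{(\alpha+\varepsilon)\alpha}{1-\varepsilon}\cdot\frac Wm+(K+1)\,\beta\,(\Delta+s_1).\tag{4}$$

Choose $s_1=2\,\mathbb E\max_vp_v\le2L$. With probability at least $1/2$, no task exceeds $s_1$. By independence,

$$\mathbb E\max_vp_v\ \ge\ \sum_v\mathbb E\bigl[p_v\mathbf 1[p_v>s_1]\bigr]\Pr[p_u\le s_1\text{ for all }u\ne v]\ \ge\ \tfrac12\,\mathbb E\,R.$$

So $\mathbb E\,R\le2L$. Moreover, $\mathbb E\,\beta=O(\varepsilon^{-2}\log n\log\log n)$. Taking expectations in (4) and using (1) proves the bound.

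Finally, the construction in Lemma 2 takes polynomial time, and Algorithm 1 handles at most $3n^2$ copies on each level. ∎

**Remark.** One may instead choose $s_1=\max_v\mathrm{WCET}_v$, so that $R=0$. Then (4) bounds $RT$ itself with probability at least $1-n^{-\gamma}$, for any fixed $\gamma$. The bound is that of Theorem 1, with $L+s_1$ in place of $L$ and with $c$ depending on $\gamma$.

## VI. LOWER BOUNDS

The results of this section apply to every strictly TA-free online scheduler. The instances do not depend on the scheduler, so a random choice among such schedulers does not help.

### A. Few Tasks Can Start First

**Lemma 7.** (First Starts) Fix a strictly TA-free online scheduler and a time $\tau>0$. Let $X$ be a set of type-$k$ tasks, each with WCET $\omega$. Suppose that for each $x\in X$ there is a scenario in which $S_x<\tau$ and no task of $X$ starts before $x$. Then $|X|\le m_k\lceil\tau/\omega\rceil$.

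*Proof.* In the scenario for $x$, raise all tasks of $X$ to their WCET. By Definition 1, $S_x$ does not change. Then lower all other tasks to their BCET. By Definition 2, $S_x$ does not increase.

The resulting scenario is the same for every $x$. In it, all tasks of $X$ start before $\tau$ and last $\omega$. One unit can start at most $\lceil\tau/\omega\rceil$ of them. ∎

### B. The Scarcest Type Determines the Speed-Up

**Theorem 2.** Fix any platform. For every large multiple $N$ of $M$ there is a DAG with independent execution times, $n=2N^{m+3}$, $N\le W\le N+1$ and $L=O(\log N)$, such that, as $N\to\infty$:

1. Every strictly TA-free online scheduler has $\mathbb E\,RT\ge(1-o(1))\,W/m$.
2. Some online scheduler has $\mathbb E\,RT\le(1+o(1))\,W/M$.

*Proof.* Let $d=N^{m+2}$. Take $N$ disjoint chains

$$g_{j,1}\prec x_{j,1}\prec g_{j,2}\prec x_{j,2}\prec\dots\prec g_{j,d}\prec x_{j,d},$$

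and put $\delta=1/n$.

The *gates* $g_{j,i}$ all belong to one type that has $m$ units. Their interval is $[\delta,N]$, and they take time $\delta$ with probability 1.

The tasks $x_{j,i}$ have interval $[\delta,1]$. Each is long, with time 1, with probability $1/d$, and otherwise takes time $\delta$. For each type $k$, exactly $Nm_k/M$ chains have all their $x$-tasks of type $k$. We call them type-$k$ chains.

The number $Y_j$ of long tasks in chain $j$ is binomial with mean 1. Hence $\mathbb E\max_jY_j=O(\log N)$, and the bounds on $W$ and $L$ follow.

*Part 1.* Fix $m+1$ chains $j_0,\dots,j_m$. Call $z\in\{1,\dots,d\}^{m+1}$ *reachable* if, in some scenario, all the tasks $x_{j_l,z_l}$ are running at a common time before $N$. We claim that at most $(m+1)d^m$ points are reachable.

The grid has $(m+1)d^m$ axis-parallel lines. If the claim fails, some reachable $z$ is not the last reachable point on any line through it. Put

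$$X=\{g_{j_l,\,z_l+1}:0\le l\le m\}.$$

For each $l$, some reachable point exceeds $z$ in coordinate $l$ and agrees with it elsewhere. At the common time for that point, $g_{j_l,z_l+1}$ has started, while the other gates of $X$ are not yet ready. Lemma 7 with $\tau=\omega=N$ gives $|X|\le m$, a contradiction.

The probability that some reachable tuple, for some choice of chains, consists entirely of long tasks is thus at most

$$\binom N{m+1}\frac{(m+1)d^m}{d^{m+1}}\le\frac1N.$$

Outside this event, at most $m$ long tasks run at any time before $N$. Then $RT\ge\min\{N,\sum_jY_j/m\}$. By Chebyshev's inequality, $\sum_jY_j\ge N-N^{2/3}$ with probability $1-o(1)$. This proves part 1.

*Part 2.* Work in rounds. A round visits the types in turn, with the type of the gates last. For type $k$, it advances the type-$k$ chains one task at a time. A task that has not finished after time $\delta$ is long. It is left running, and its chain is set aside for this round.

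The visit ends when $m_k$ chains have been set aside, or when all type-$k$ chains are complete or set aside. The round ends when its long tasks have finished. The order of the visits ensures that a unit is always free for the next gate.

The visits take total time at most $n\delta=1$, and each round takes at most one further time unit. Let $Y^{(k)}$ be the number of long tasks of type $k$. At most $Y^{(k)}/m_k$ visits to type $k$ end in the first way. After $\max_jY_j+1$ visits that end in the second way, all type-$k$ chains are complete. Hence

$$RT\le\max_k\frac{Y^{(k)}}{m_k}+\max_jY_j+2.$$

Each $Y^{(k)}/m_k$ has mean $N/M$ and variance at most $N$. So $\mathbb E\,RT\le N/M+O(\sqrt N)$. ∎

The gates contribute almost no work. They limit the scheduler because they *could* run for a long time.

In the multi-typed model of [1], a task has an execution time for each eligible type. Assume these times are independent across tasks. Assign each task to its eligible type of smallest mean, and define $W$ and $L$ for this assignment. Let $\mathrm{OPT}$ be the infimum of $\mathbb E\,RT$ over all schedulers that choose each task's type and start before observing its execution time. Such schedulers may have anomalies.

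**Corollary 1.** (Exact Asymptotic Price) Fix a platform. Along any sequence of multi-typed DAGs with independent execution times and

$$\frac{W}{mL\log^5n\log\log n}\to\infty,$$

strictly TA-free online schedulers achieve $\mathbb E\,RT\le(M/m+o(1))\,\mathrm{OPT}$. The constant $M/m$ cannot be lowered.

*Proof.* Every competing scheduler performs expected work at least $W$, so $\mathrm{OPT}\ge W/M$. Apply Theorem 1 with $\varepsilon\to0$ sufficiently slowly. The DAGs of Theorem 2 satisfy the displayed condition and show tightness. ∎

### C. A Power of log n Is Necessary

**Theorem 3.** Let $H\ge2$ be a power of two, and take $m\ge H$ identical processors. There is a DAG with independent, identically distributed, two-valued execution times such that $\log n=O(H^2\log m)$, $W\le H+1$ and $L\le3$, on which every strictly TA-free online scheduler has $\mathbb E\,RT\ge H/2$.

Greedy scheduling has $\mathbb E\,RT\le5$ on this DAG. Taking $m=H$ gives a gap of $\Omega(\sqrt{\log n/\log\log n})$.

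*Proof.* Let $d=\lceil96H^2\ln(32mH^3)\rceil$. The tasks are the pairs $(\ell,x)$ with *layer* $\ell\in\{1,\dots,H\}$ and $x\in\{0,1\}^d$. Draw an edge from $(\ell,x)$ to $(\ell',y)$ if $\ell<\ell'$ and the Hamming distance of $x$ and $y$ is at most $d/(4H)$.

Every task has interval $[1/n,1]$. It is long, with time 1, with probability $2^{-d}$, and otherwise takes time $1/n$. Thus $W\le H+1$.

Comparable tasks are at distance at most $d/4$. Two independent uniform points are that close with probability at most $e^{-d/8}$. So two comparable long tasks exist with probability at most $H^2e^{-d/8}$, and $L\le2+H^3e^{-d/8}\le3$.

Fix a scheduler. Say that $u$ *blocks* $v$ if

$$S_v\ge\min\{S_u+p_u,\ H\}\quad\text{in every scenario.}$$

Every task blocks its successors. We show that it must block almost all tasks of later layers as well.

Fix layers $\ell<\ell'$. Choose $x$ uniformly, and obtain $y$ by flipping each bit independently with probability $\rho$. Let $f(\rho)$ be the probability that $(\ell,x)$ does not block $(\ell',y)$. We claim that for $\rho\le1/4$ and every integer $r\ge1$,

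$$f(2\rho)\le\frac{mH}r+(r-1)f(\rho).\tag{5}$$

To prove this, choose a uniform point $x$ and a set $Z$ containing each coordinate independently with probability $2\rho$. Let $x_1,\dots,x_r$ agree with $x$ outside $Z$ and be independent and uniform on $Z$. Let $y_i$ be $x_i$ with all bits in $Z$ flipped. Then $(x_i,y_i)$ has the law defining $f(2\rho)$. For $i\ne j$, the pair $(x_i,y_j)$ has the law defining $f(\rho)$.

Write $u_i=(\ell,x_i)$ and $v_i=(\ell',y_i)$. Let $I$ be the set of indices $i$ such that $u_i$ does not block $v_i$ but blocks every $v_j$ with $j\ne i$. For each $i\in I$, some scenario has

$$S_{v_i}<\min\{S_{u_i}+p_{u_i},\ H\}\le S_{v_j}\quad\text{for all }j\ne i.$$

So the tasks $v_i$ with $i\in I$ are distinct, and Lemma 7 gives $|I|\le mH$. A union bound gives $\mathbb E|I|\ge r\bigl(f(2\rho)-(r-1)f(\rho)\bigr)$. This proves (5).

Take $r=\lceil\sqrt{mH/f(\rho)}\,\rceil$, or let $r\to\infty$ if $f(\rho)=0$. Then (5) yields

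$$\frac{f(2\rho)}{4mH}\le\sqrt{\frac{f(\rho)}{4mH}}.$$

For $\rho_0=1/(8H)$, the pair is an edge unless more than $2\rho_0d$ bits are flipped. Chernoff's bound gives $f(\rho_0)\le e^{-d/(24H)}$. After $\log(4H)$ doublings,

$$f(1/2)\le4mH\,e^{-d/(96H^2)}\le\frac1{8H^2}.$$

At $\rho=1/2$ the two points are independent. So $f(1/2)$ equals the expected number of non-blocking pairs of long tasks in layers $\ell$ and $\ell'$. Summing over pairs of layers shows that, with probability at least $15/16$, every long task blocks every long task of a later layer.

In that event, $RT$ is at least the number of layers containing a long task. This number is at most $H$ and has mean at least $(1-1/e)H$. Therefore $\mathbb E\,RT\ge(1-1/e)H-H/16\ge H/2$. ∎

## VII. RELATED WORK

Graham [2] analyzed both the anomalies and the efficiency of greedy scheduling, and Jaffe [3] extended the analysis to typed tasks. TA-free schedulers for identical cores were developed in [4]–[6]. Zhu et al. treated heterogeneous DAGs [1] and later cause-effect chains [7], and evaluated average performance by simulation. We know of no earlier guarantee of asymptotically optimal average response time for a strictly TA-free scheduler on general DAGs.

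In stochastic project scheduling, monotone behavior is associated with preselective policies [8], [9], which can be represented by AND/OR precedence constraints [10]. Our plans are waiting rules of this kind, and Lemma 1 is the usual monotonicity argument. Lemma 7 adapts to bounded execution times the idea that a set of tasks too large to run together must contain a task that always waits.

The batches in Lemma 2 follow the algorithm of Lepère and Rapine [11] for communication delays; see also [12]. We use weights in the batches, and we form the phases from tail probabilities. Separating exceptionally long tasks is standard in stochastic load balancing [13], and the analysis of a pool is Graham's. Salamon and Galpin [14] studied the slowdown from imposing a series-parallel structure when the workload is known or adversarial.

In Theorem 3, the pattern indexed by $I$ is the standard example of order dimension theory [15]. The symmetry argument for (5) is in the spirit of the sampling lemma of Gärtner and Welzl [16].

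## VIII. CONCLUSION

For non-preemptive DAGs with independent execution times and enough parallelism, strict TA freedom permits nearly perfect speed-up on identical processors. On a heterogeneous platform, the best speed-up that can always be guaranteed is asymptotically the number of units of the scarcest type.

The overhead on the critical path is a power of $\log n$. We have not determined its exponent, which lies between $1/2$ and $5$. The constants in our construction are large, and we make no claim about its performance on small task graphs.

## APPENDIX

**Proof of Lemma 2: One Scale.** Put $q_v=\Pr[p_v>s/2]$.

*Phases.* Let $U_1=V$. Let $V_r$ consist of the tasks in $U_r$ whose proper ancestors in $U_r$ have total $q$-value less than 1. Put $U_{r+1}=U_r\setminus V_r$. The set $V_r$ contains the minimal tasks of $U_r$ and is closed under ancestors within $U_r$. This partitions $V$ into phases $V_1,\dots,V_h$.

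For $v\in V_{r+1}$, the ancestors of $v$ in $V_r$ have total $q$-value at least 1. To see this, take $v'\preceq v$ minimal in $U_{r+1}$. The proper ancestors of $v'$ in $U_r$ have total $q$-value at least 1, and all of them lie in $V_r$.

Fix $v_h\in V_h$. For $r=h-1,\dots,1$, let $v_r$ be an ancestor of $v_{r+1}$ in $V_r$ with the largest execution time, breaking ties in a fixed way. The choice of $v_{r+1}$ depends only on execution times in later phases than $V_r$. By independence, $\Pr[p_{v_r}>s/2]\ge1-1/e$. The chosen tasks form a chain, so $L\ge(h-1)s/4$. That is, $h\le1+4L/s$.

*Batches.* Split each phase by repeated scans. Let $Y$ be its remaining part, and put $C(v)=\{u\in Y:u\preceq v\}$. Start with $Z=\emptyset$ and scan the tasks $v\in Y$. If

$$a(C(v))\le(1+\eta)\,a(C(v)\setminus Z),$$

declare $C(v)$ a cluster and add it to $Z$. At the end of the scan, $Z$ is the next batch and is removed from $Y$.

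A task $v$ that survives a scan was rejected in it. So the scan reduces $a(C(v))$ by a factor of more than $1+\eta$. Since $a(v)\le a(C(v))\le a(V)$, a phase has at most $1+\ln\Gamma/\ln(1+\eta)\le1+2\eta^{-1}\ln\Gamma$ batches.

Number all batches consecutively from 0, and let $b(v)$ be the number of the batch containing $v$. This gives (4). Batches and clusters are closed under ancestors among the remaining tasks, which gives (1). A cluster consists of one task and some of its ancestors in the same phase, which gives (2). Summing the acceptance inequality over all clusters gives (3). ∎

**Proof of Lemma 4: Heads Are Ready.** We prove the following by induction on $i\ge1$. Let $G$ be an active level-$i$ call, or an active pool thread of a level-$i$ piece, in the window $J$. Then every ancestor $u$ of a task of $G$ with $t(u)$ before $J$ has finished.

Let $X$ be the level-$(i-1)$ call that created $G$. It is active. If $i>1$ and $t(u)$ lies before the window of $X$, the induction hypothesis applies.

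Otherwise $u$ is a task of $X$. This is trivial for $i=1$ and follows from Lemma 3(2) for $i>1$. Then $u$ occurs in a child of $X$ that belongs to a window before $J$. That child is done, so $u$ has finished.

Every thread of the main plan is such a $G$. By Lemma 3(2), all other ancestors of its head belong to the same thread. They precede the head, so they have finished too. ∎

**Proof of Lemma 5: Budgets.** For (1), follow the path of calls leading to $X$. A step to a sole group changes neither the width nor $\lambda$. In any other step, the width falls from $w$ to some $w'$ with $A\le w'\le w-A$, and $\lambda$ grows by a factor of at most $1+1/w'$. The $j$-th such step, counted from the end, therefore has $w'\ge jA$. Hence

$$\ln\lambda(X)\le\sum_{j=1}^K\frac1{jA}\le\frac{1+\ln K}A\le\varepsilon.$$

For (2), a group $G$ of $X$ in the window $J$ has

$$D(G)=\frac{a(G)}{\lambda(X)\,\sigma(G)}=\frac{z_J}{\lambda(X)\,w}.$$

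This does not depend on $G$, and $a(X)=\sum_J(a(Q_J)+z_J)$.

For (3), let $G$ be a level-$i$ group created by a call of width $w$. Apart from at most one piece, its pieces have total share less than $3A$. Their total weight is then less than $3Az_J/w\le6A\,D(G)$, by (1) and the last display. Each is heavy and so weighs more than $\theta s_i$. The bound follows. ∎
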